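# A SHORT NP-HARDNESS PROOF FOR OUTAGE CONSTRAINED SUM RATE MAXIMIZATION IN THE MISO INTERFERENCE CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the complexity of weighted sum rate maximization (WSRM) under rate outage constraints in a $K$-user multiple-input single-output interference channel with independent Rayleigh fading. Li, Chang, Lin and Chi announced that this problem is NP-hard, and the published proof uses a Max-Cut construction with several analytic lemmas. We give a short, elementary proof of strong NP-hardness that holds for any number of transmit antennas and with equal weights. It rests on the observation that the users who transmit more power than each of their interferers form an independent set, while all other users obtain almost no rate. In this proof, the noise power and the outage tolerance equal $1/(3K)$. A separate argument shows that both can be held constant, provided that the nonzero cross-link gains exceed an explicit constant. Under that condition, the optimal value cannot be approximated within a factor $K^{1-\tau}$ in polynomial time, for any fixed $\tau\in(0,1)$, unless P = NP.

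***Index Terms*—** Interference channel, outage probability, weighted sum rate maximization, NP-hardness, independent set

## 1. INTRODUCTION

Coordinating the transmitters is a standard way to manage interference in wireless networks, and the multiple-input single-output interference channel (MISO IFC) is a basic model for such coordination. With instantaneous channel state information (CSI), maximizing the sum rate is NP-hard even for single-antenna transmitters. Luo and Zhang [1] proved this by a reduction from the maximum independent set problem, in which the vertices of a graph become users and the edges become interfering links.

When the transmitters have only channel distribution information (CDI), each rate must be chosen so that its outage probability is small. Li, Chang, Lin and Chi [2, Theorem 1] stated that the resulting weighted sum rate maximization (WSRM) problem is NP-hard, even with one antenna per transmitter, and deferred the proof. It was supplied by Li, Chang and Chi [3, Theorem 1], and theirs is the only earlier proof known to us. They reduce from Max-Cut, using two users for each vertex and two for each edge. They express the rates through implicitly defined functions, prove a quasiconvexity lemma to show that the optimal powers are binary, and exclude the unwanted binary patterns by numerical estimates. They also remark that the independent set approach of [1] does not apply to the outage constraints.

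In this paper, we show that the approach does apply, and that it gives a much shorter proof. The encoding of a graph as a channel is borrowed from [1]. What we add is a way to read an independent set off *any* feasible point: select the users whose power exceeds that of all their neighbors. Each rate is then bounded using a single factor of its outage constraint, so nothing needs to be known about optimal solutions. The complete proof is in Section 3. Its only outside ingredient is the NP-completeness of the independent set problem. Section 4, which is not needed for that proof, obtains hardness and inapproximability with constant system parameters, under a lower bound on the cross-link gain.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

We use the model of [2, 3]. There are $K$ users, each consisting of a transmitter with $N_t$ antennas and a receiver with one antenna. Transmitter $i$ uses the beamformer $\boldsymbol w_i\in\mathbb C^{N_t}$. The channel from transmitter $k$ to receiver $i$ is $\boldsymbol h_{ki}\sim\mathcal{CN}(\mathbf 0,\mathbf Q_{ki})$, where $\mathbf Q_{ki}\succeq\mathbf 0$, and different channels are independent. Receiver $i$ has noise power $\sigma_i^2>0$ and treats interference as noise, so its instantaneous rate in bits is

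$$
r_i=\log_2\left(1+\frac{|\boldsymbol h_{ii}^H\boldsymbol w_i|^2}{\sigma_i^2+\sum_{k\ne i}|\boldsymbol h_{ki}^H\boldsymbol w_k|^2}\right). \tag{1}
$$

Given weights $\alpha_i>0$, power budgets $P_i>0$ and outage tolerances $\epsilon_i\in(0,1)$, the outage constrained WSRM problem is

$$
\max_{\boldsymbol w_i\in\mathbb C^{N_t},\ R_i\ge0}\quad \sum_{i=1}^K\alpha_iR_i \tag{2a}
$$

$$
\text{s.t.}\quad \operatorname{Prob}\{r_i<R_i\}\le\epsilon_i, \tag{2b}
$$

$$
\|\boldsymbol w_i\|^2\le P_i,\quad i=1,\ldots,K. \tag{2c}
$$

Its decision version asks, for rational data and a rational threshold, whether some feasible point reaches that threshold.

## 3. THE HARDNESS OF THE PROBLEM

**Theorem 1** *For every fixed $N_t\ge1$, problem (2) is strongly NP-hard. This holds even when all weights and power budgets equal one and every $\mathbf Q_{ki}$ is $\mathbf 0$ or $\mathbf I_{N_t}$.*

### 3.1. The Channel of a Graph

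Let $G$ be a simple graph on $\{1,\ldots,K\}$, and let $\mathcal N_i$ be the set of neighbors of vertex $i$. A set of vertices is *independent* if no two of them are adjacent, and $\beta(G)$ denotes the largest size of such a set. Given $G$ and an integer $m$, deciding whether $\beta(G)\ge m$ is NP-complete, since this is the clique problem of [4] for the complement of $G$.

For parameters $\epsilon\in(0,1)$ and $\sigma^2,\eta>0$, define the *channel of $G$* by $\alpha_i=P_i=1$, $\epsilon_i=\epsilon$, $\sigma_i^2=\sigma^2$, and

$$
\mathbf Q_{ki}=\begin{cases}\mathbf I_{N_t}, & k=i,\\ \eta\,\mathbf I_{N_t}, & k\in\mathcal N_i,\\ \mathbf 0, & \text{otherwise.}\end{cases} \tag{3}
$$

Write $\rho\triangleq1-\epsilon$, $p_i\triangleq\|\boldsymbol w_i\|^2\in[0,1]$ and $\gamma_i\triangleq2^{R_i}-1$.

The outage constraint has a well-known closed form [5], which we derive for completeness. At receiver $i$, the signal power is $p_iX_i$ and the interference power is $\eta\sum_{k\in\mathcal N_i}p_kX_k$, where the $X$'s are independent exponential variables of mean one. For $x\ge0$, such a variable satisfies $\operatorname{Prob}\{X\ge x\}=e^{-x}$ and $\mathbb E[e^{-xX}]=1/(1+x)$. Hence, if $p_i>0$,

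$$
\operatorname{Prob}\{r_i\ge R_i\}=\mathbb E\Big[e^{-\gamma_i(\sigma^2+\eta\sum_{k\in\mathcal N_i}p_kX_k)/p_i}\Big]=e^{-\sigma^2\gamma_i/p_i}\prod_{k\in\mathcal N_i}\frac1{1+\eta\gamma_ip_k/p_i},
$$

and (2b) is equivalent to

$$
\rho\,e^{\sigma^2\gamma_i/p_i}\prod_{k\in\mathcal N_i}\Big(1+\eta\gamma_i\frac{p_k}{p_i}\Big)\le1. \tag{4}
$$

If $p_i=0$, then $r_i=0$, and (2b) is equivalent to $R_i=0$.

### 3.2. Proof of Theorem 1

Take the channel of $G$ with $\eta=1$ and $\sigma^2=\epsilon=1/(3K)$. We show that, for each integer $m$, a sum rate of at least $m$ is feasible if and only if $\beta(G)\ge m$.

Given an independent set of size at least $m$, put $p_i=R_i=1$ on it and $p_i=R_i=0$ elsewhere. For each active user, (4) reads $(1-\epsilon)e^{\epsilon}\le1$, which is true. Thus a sum rate of at least $m$ is feasible.

Conversely, take any feasible point with $\sum_iR_i\ge m$, and let

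$$
\mathcal S\triangleq\{\,i:\ p_i>p_k\ \text{ for all }k\in\mathcal N_i\,\}.
$$

This set is independent, since two neighbors cannot each have more power than the other. We claim that

$$
\rho\,2^{R_i}\le\begin{cases}2,& i\in\mathcal S,\\ 1,& i\notin\mathcal S.\end{cases} \tag{5}
$$

If $p_i=0$, then $R_i=0$ and (5) holds. Otherwise we use (4), in which every factor other than $\rho$ is at least one and may be dropped.

- If $i\in\mathcal S$, keep only the exponential factor. Since $p_i\le1$ and $e^x\ge1+x$, we get $\rho(1+\epsilon\gamma_i)\le1$. As $1-\rho=\epsilon$, this says $\rho\gamma_i\le1$, so $\rho\,2^{R_i}=\rho+\rho\gamma_i\le2$.
- If $i\notin\mathcal S$, keep only the factor of a neighbor $k$ with $p_k\ge p_i$. This gives $\rho\,2^{R_i}=\rho(1+\gamma_i)\le1$.

Multiplying (5) over all users and using $\rho^K\ge1-K\epsilon=2/3$, we obtain

$$
\tfrac23\cdot2^{m}\le\rho^K\,2^{\sum_iR_i}\le2^{|\mathcal S|}.
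$$

Hence $|\mathcal S|>m-1$, and so $\beta(G)\ge m$.

The instance is constructed in polynomial time, and all its data are ratios of integers between $0$ and $3K$. The hardness is therefore strong. ■

## 4. HARDNESS WITH CONSTANT PARAMETERS

The proof above lets $\epsilon$ and $\sigma^2$ decrease with $K$, whereas the construction in [3] keeps them constant. The channel of a graph remains hard for constant parameters, and its optimal value can even be found exactly. We need the following graph inequality, which appears in the work of Mannor and Shamir [6].

**Lemma 1** *For any graph $G$ and any $p_1,\ldots,p_K\ge0$,*

$$
\sum_{i:\,p_i>0}\frac{p_i}{p_i+\sum_{k\in\mathcal N_i}p_k}\le\beta(G).
$$

A short proof is included in the Appendix. Let $\bar R\triangleq\log_2\big(1+\ln(1/\rho)/\sigma^2\big)$, which by (4) is the largest rate of a user with full power and no interference.

**Proposition 1** *Let $N_t\ge1$, $\epsilon\in(0,1)$ and $\sigma^2>0$, and suppose that*

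$$
\rho\eta\ge\sigma^2+\ln(1/\rho). \tag{6}
$$

*Then the optimal value of (2) for the channel of $G$ is exactly $\beta(G)\bar R$.*

*Proof:* The value $\beta(G)\bar R$ is attained by giving power one and rate $\bar R$ to the users of a largest independent set and silencing the others.

For the upper bound, consider a feasible point and a user with $p_i>0$. Put

$$
c\triangleq\sigma^2+\ln(1/\rho)=\sigma^22^{\bar R},\qquad t_i\triangleq\sum_{k\in\mathcal N_i}p_k/p_i,\qquad y_i\triangleq\eta\gamma_it_i .
$$

The product in (4) is at least $1+y_i$, and $p_i\le1$. Therefore

$$
\sigma^2\gamma_i+\ln(1+y_i)\le\ln(1/\rho)=c-\sigma^2. \tag{7}
$$

In particular, $1+y_i\le1/\rho$. Together with (6), this gives

$$
\ln(1+y_i)\ge\frac{y_i}{1+y_i}\ge\rho y_i\ge c\gamma_it_i .
$$

Substituting into (7) yields $\sigma^2(1+\gamma_i)\le c(1-\gamma_it_i)$. Since $e^{\gamma_i}\ge1+\gamma_i=2^{R_i}$, it follows that

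$$
2^{R_i}\le2^{\bar R}(1-\gamma_it_i)\le2^{\bar R}e^{-\gamma_it_i}\le2^{\bar R-R_it_i}.
$$

Thus $R_i\le\bar R/(1+t_i)$. Users with $p_i=0$ have rate zero, so Lemma 1 gives $\sum_iR_i\le\beta(G)\bar R$. ■

**Corollary 1** *Fix $N_t\ge1$ and rational constants $\epsilon\in(0,1)$ and $\sigma^2,\eta>0$ satisfying (6). Then problem (2), restricted to channels of graphs with these parameters, is NP-hard. Moreover, unless P = NP, its optimal value cannot be approximated within a factor $K^{1-\tau}$ in polynomial time, for any fixed $\tau\in(0,1)$.*

*Proof:* Let $1\le m\le K$. Computing the constant $\bar R$ to $O(\log K)$ digits gives a rational threshold in $\big((m-1)\bar R,\,m\bar R\big]$. By Proposition 1, this threshold can be reached if and only if $\beta(G)\ge m$.

For the second statement, we use Zuckerman's theorem [7]: for every $\delta>0$, it is NP-hard to approximate the clique number of a $K$-vertex graph, and hence also $\beta(G)$, within a factor $K^{1-\delta}$. Divide a $K^{1-\tau}$-approximation of $\beta(G)\bar R$ by a fixed rational number in $[\bar R,2\bar R]$. The result approximates $\beta(G)$ within a factor $2K^{1-\tau}$, which is at most $K^{1-\tau/2}$ for all large $K$. ■

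## 5. DISCUSSIONS

Condition (6) is mild. For $\epsilon=0.1$ and $1/\sigma^2=10$ dB, it holds whenever $\eta\ge0.23$. This includes the value $\eta=0.5$ used with these parameters in the simulations of [2], although our instances, like those of [3], contain zero cross-links. The condition also holds for the values $\rho=0.95$, $\sigma^2=0.1$ and unit gains used in the reduction of [3]. The hardness of (2) thus requires neither unequal weights nor cross-links as strong as the direct links.

The factor in Corollary 1 is nearly the best possible. Interference can only raise an outage probability, so each user's rate is at most its best rate in isolation. Serving only the user with the largest weighted rate in isolation therefore achieves at least $1/K$ of the optimal value of (2).

## 6. APPENDIX: PROOF OF LEMMA 1

We use the random-ordering proof of the Caro–Wei bound [8], with the ordering biased by the weights as in [9]. Delete the vertices with $p_i=0$. This leaves the sum unchanged and cannot increase $\beta(G)$. Give each remaining vertex $i$ an independent exponential variable $Z_i$ of rate $p_i$. The vertices $i$ with $Z_i<Z_k$ for all $k\in\mathcal N_i$ form an independent set. Vertex $i$ belongs to this set with probability

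$$
\int_0^\infty p_ie^{-p_iz}\prod_{k\in\mathcal N_i}e^{-p_kz}\,dz=\frac{p_i}{p_i+\sum_{k\in\mathcal N_i}p_k}.
$$

The sum in the lemma is thus the expected size of an independent set, and so it is at most $\beta(G)$. ■
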